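\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,xspace}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{df}{Definition}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\etal}{\textit{et al.}\xspace}
\newcommand{\BOWSP}{\textsc{BO-WSP}\xspace}
\newcommand{\BOWSPPF}{\textsc{BO-WSP-PF}\xspace}

\title{The bi-objective workflow satisfiability problem with user-independent constraints: an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the security policy of a workflow cannot be met in full, one has to trade violations of authorizations against violations of constraints.
The \textsc{Bi-Objective Workflow Satisfiability Problem} (\BOWSP) models this trade-off.
Crampton, Gutin, Karapetyan and Watrigant showed that, for user-independent constraints and polynomial-time computable weights, a Pareto front for a workflow with $k$ steps can be found in time $O^*(2^{k\log_2 k})$.
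Their proof relies on a polynomial-time algorithm for minimum-weight bipartite matching.

We give a short proof of the same theorem that needs no matching theory.
It rests on one observation: if the cheapest user for a block of steps is idle, then the block may be handed to that user.
The proof also covers objectives that are monotone, rather than additive, in the weights of the blocks.
For the original objectives, a separate elementary recurrence recovers the sharper bound $O^*(\mathcal{B}_k)$ noted by those authors, where $\mathcal{B}_k$ is the $k$th Bell number.
\end{abstract}

\section{Introduction}\label{sec:intro}

An organization that automates a business process has to decide who will carry out each of its steps.
The choice is restricted by authorizations, which concern individual users, and by constraints, which concern the way the steps are shared out.
In the handling of an expense claim, for example, an authorization might reserve approval for managers, and a constraint might forbid anyone to approve a claim that he or she submitted.
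A constraint of this kind is \emph{user-independent} (UI), since renaming the users has no effect on it.

The Workflow Satisfiability Problem (WSP) asks for an assignment of users to steps, called a plan, that obeys all the rules~\cite{WaLi10}.
There may be none: perhaps the claimant is the only manager.
Crampton, Gutin, Karapetyan and Watrigant~\cite{CGKW} therefore give every plan two weights, one for each kind of violation, and ask for a Pareto front of plans.
Their main theorem states that, for UI constraints and polynomial-time computable weights, a front can be computed in time $O^*(2^{k\log_2 k})$, where $k$ is the number of steps.
They examine each partition of the steps into blocks, and assign users to the blocks by solving a weighted matching problem with the Hungarian method~\cite{Ku55}.

That method is the one substantial ingredient of their proof, and we show that it can be dispensed with.
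The quantity $2^{k\log_2 k}=k^k$ bounds even the number of \emph{ordered} partitions of the steps, so we can afford to try $p!$ plans for a partition with $p$ blocks.
And $p!$ plans suffice, however many users there are.
We may assume that the cheapest user for a given block performs \emph{some} block, so we guess which one and continue with the other $p-1$.

Our contributions, all for polynomial-time computable weights, are:
\begin{itemize}
\item a self-contained proof of the theorem of~\cite{CGKW} for UI constraints, with the same hypotheses and bound (Lemma~\ref{lem:list} and Theorem~\ref{thm:main});
\item an extension, with no further argument, to all objectives that are monotone in the block weights, including some that are NP-hard to optimize for a single partition (Corollary~\ref{cor:monotone});
\item an independent proof, also free of matching theory, of the sharper bound $O^*(\mathcal{B}_k)$ for UI constraints, which is mentioned in a remark in~\cite{CGKW} (Proposition~\ref{prop:bell}).
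\end{itemize}

Section~\ref{sec:defs} fixes notation and discusses earlier work.
The proof of the theorem is in Section~\ref{sec:main}, and the two supplements follow in Sections~\ref{sec:monotone} and~\ref{sec:bell}.
Section~\ref{sec:conclusion} concludes.

\section{Definitions and related work}\label{sec:defs}

We first set out the model of~\cite{CGKW}, and then identify the sources of the ideas that we use.

\subsection{Weighted workflows}

Let $S$ be a set of $k\ge 1$ steps and $U$ a set of $n\ge 1$ users.
A \emph{plan} is a function $\pi:S\to U$.
The order in which the steps are executed has no bearing on the weights, so we omit it.

\begin{df}
A \emph{weighted constrained workflow schema} consists of $S$, $U$ and the following functions, which take non-negative rational values:
a function $\omega$ on $2^S\times U$ with $\omega(\emptyset,u)=0$ for all $u$, and a function $\omega_c$ on plans for each member $c$ of a set $C$ of constraints.
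The \emph{authorization weight} and \emph{constraint weight} of a plan $\pi$ are
\[
 \omega_A(\pi)=\sum_{u\in U}\omega(\pi^{-1}(u),u)
 \qquad\text{and}\qquad
 \omega_C(\pi)=\sum_{c\in C}\omega_c(\pi).
\]
\end{df}

Thus $\omega(T,u)$ is the price of having $u$ perform exactly the steps in $T$, and it may depend on $T$ in any way.
As in~\cite{CGKW}, the values $\omega(T,u)$ and $\omega_C(\pi)$ are taken to be computable in polynomial time.
The notation $O^*$ hides factors polynomial in the size of the input, which is at least $k+n$.

\begin{df}
The \emph{weight pair} of a plan $\pi$ is $(\omega_C(\pi),\omega_A(\pi))$.
A \emph{Pareto front} is a set consisting of exactly one plan for each weight pair that is coordinatewise minimal among the weight pairs of all plans.
The problem of computing a Pareto front is denoted by \BOWSPPF.
\end{df}

\subsection{User-independent constraints and patterns}\label{sec:patterns}

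A constraint $c$ is \emph{user-independent} if $\omega_c(\theta\circ\pi)=\omega_c(\pi)$ for all plans $\pi$ and all permutations $\theta$ of $U$.
The \emph{pattern} of a plan $\pi$ is the partition of $S$ into the non-empty sets $\pi^{-1}(u)$, called \emph{blocks}.
We identify the plans having pattern $P$ with the injections $P\to U$, so that $\omega_A(\pi)=\sum_{T\in P}\omega(T,\pi(T))$.

For injections $\tau$ and $\pi$ defined on the same set of blocks, write $\tau\preceq\pi$ if $\omega(T,\tau(T))\le\omega(T,\pi(T))$ for each of these blocks $T$.
Two plans with the same pattern differ by a permutation of $U$.
So if all constraints are UI, then for plans $\tau$ and $\pi$,
\begin{equation}\label{eq:monotone}
 \tau\preceq\pi
 \quad\Longrightarrow\quad
 \omega_C(\tau)=\omega_C(\pi)\ \text{ and }\ \omega_A(\tau)\le\omega_A(\pi).
\end{equation}

\subsection{Related work}

\subsubsection{Algorithms for UI constraints}

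Wang and Li~\cite{WaLi10} proposed the number of steps as a parameter for WSP.
Cohen \etal~\cite{CCGGJ} introduced UI constraints and patterns, and solved the unweighted problem in time $O^*(2^{k\log_2 k})$ by taking the users one at a time and storing one partial plan per pattern.
Our Proposition~\ref{prop:bell} is a weighted form of their scheme.
Gutin and Wahlstr\"om~\cite{GuWa16} showed that the constant in the exponent cannot be lowered unless the Strong Exponential Time Hypothesis fails.

Karapetyan \etal~\cite{KPGG} separate the search for a pattern from the choice of users, which they treat as a matching problem.
Weighted matching is used in the same way for the single-objective Valued WSP~\cite{CGK15} and for \BOWSP~\cite{CGKW}, together with an algorithm of Er~\cite{Er88} for generating partitions.
The argument of~\cite{CGK15,CGKW} is the closest to ours, and is the simplest earlier proof that we know.
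We keep its enumeration of patterns and remove its reduction to matching.

\subsubsection{House allocation}

Our observation about idle users is familiar in the allocation of houses to applicants: a Pareto optimal allocation leaves nobody's first choice vacant (see~\cite{ACMM} and~\cite[Observation~6]{AKM}).
It is also known that, for strict preferences, every Pareto optimal allocation arises by letting the applicants choose greedily in some order (see~\cite{AbSo98} and the proof of~\cite[Lemma~7]{AKM}).
Caragiannis and Rathi~\cite{CaRa} apply this fact to optimal weighted matchings.

Lemma~\ref{lem:list} could be deduced from the same fact, so we do not claim that its statement is new.
That route, however, requires exchanges along cycles.
We avoid them by choosing a user first and then branching on that user's block, in the usual manner of a bounded search tree.
We are not aware of an earlier use of either route for weighted workflow problems.

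\section{Solving the bi-objective workflow satisfiability problem}

\subsection{Computing a Pareto front}\label{sec:main}

We begin with a short list of candidates for a single pattern.

\begin{lemma}\label{lem:list}
Let $P$ be a set of $p$ blocks and $V$ a set of at least $p$ users.
In time $O^*(p!)$ we can compute a list $L(P,V)$ of $p!$ injections $P\to V$ such that, for every injection $\pi:P\to V$, some $\tau$ in the list satisfies $\tau\preceq\pi$.
\end{lemma}

\begin{proof}
If $p=0$, list the empty map.
Otherwise, take any $T\in P$ and a user $u\in V$ minimizing $\omega(T,u)$.
For each $T'\in P$, list the members of $L(P\setminus\set{T'},V\setminus\set{u})$, extended by $T'\mapsto u$.
This recursion has depth $p$ and $p!$ leaves, which gives the length and the running time.

Now let $\pi:P\to V$ be an injection.
If $\pi$ does not use $u$, reassign $T$ to $u$; the map stays injective and no block becomes more expensive.
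So we may assume that $\pi(T')=u$ for some $T'\in P$.
The rest of $\pi$ is an injection $P\setminus\set{T'}\to V\setminus\set{u}$, and induction on $p$ supplies $\tau$.
\end{proof}

For example, suppose there are two blocks and three users, with the following values of $\omega$.
\[
\begin{array}{|c|ccc|}
\hline
 & u_1 & u_2 & u_3\\
\hline
T_1 & 1 & 2 & 7\\
T_2 & 3 & 8 & 6\\
\hline
\end{array}
\]
The cheapest user for $T_1$ is $u_1$.
One branch gives $T_1$ to $u_1$ and then $T_2$ to $u_3$, at total weight $7$.
The other gives $T_2$ to $u_1$ and then $T_1$ to $u_2$, at the optimal weight $5$.
So the optimum uses $u_1$, though not on the block for which $u_1$ was selected.

\begin{thm}[{Crampton \etal~\cite[Theorem~1]{CGKW}}]\label{thm:main}
For weighted constrained workflow schemas with $k$ steps, UI constraints and polynomial-time computable weights, \BOWSPPF is solvable in time $O^*(2^{k\log_2 k})$.
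\end{thm}

\begin{proof}
Generate the partitions of $S$ by putting each step in turn into an existing block or a new one.
Let $L$ be the union of the lists $L(P,U)$ over the partitions $P$ with at most $n$ blocks.
A partition together with a numbering of its blocks is determined by the map $S\to\set{1,\dots,k}$ sending each step to the number of its block.
Hence
\[
 |L|\le\sum_P |P|!\le k^k=2^{k\log_2 k},
\]
and $L$ can be built, and sorted lexicographically by weight pair, in time $O^*(2^{k\log_2 k})$.

By Lemma~\ref{lem:list} and~\eqref{eq:monotone}, for every plan there is a member of $L$ that is no worse in both weights.
So the minimal weight pairs of $L$ are those of the set of all plans.
Scan the sorted list, keeping a plan precisely when its value of $\omega_A$ is below all earlier values.
A plan is then discarded if and only if an earlier one is no worse in both weights.
What remains is the first plan with each minimal weight pair, which is a Pareto front.
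\end{proof}

\subsection{Non-additive objectives}\label{sec:monotone}

The list $L$ is built by comparing values of $\omega$, without ever adding them or consulting the constraints.
Call a rational-valued function $g$ on plans \emph{monotone} if $\tau\preceq\pi$ implies $g(\tau)\le g(\pi)$.
The proof of Theorem~\ref{thm:main} used only that $\omega_C$ and $\omega_A$ are monotone and can be evaluated efficiently, so it also proves the following.

\begin{cor}\label{cor:monotone}
If $g_1$ and $g_2$ are monotone, and $g_1$, $g_2$ and $\omega$ are computable in polynomial time, then a Pareto front for the objectives $(g_1,g_2)$ can be computed in time $O^*(2^{k\log_2 k})$.
\end{cor}

For instance, let the steps be divided between two departments, let each department pay for the blocks that contain any of its steps, and let $g$ be the larger of the two bills.
Then $g$ is monotone, but minimizing it for one given pattern is NP-hard.
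Indeed, it is NP-complete to decide whether positive integers $a_1,\dots,a_{2m}$ can be split into two groups of equal size and equal sum~\cite[Problem~SP12]{GaJo79}.
Take $m$ steps in each department, the pattern whose blocks are singletons, and $2m$ users with $\omega(T,u_j)=a_j$ for $T\ne\emptyset$.
The minimum of $g$ is $\frac12\sum_j a_j$ exactly when such a split exists.
Thus, unless $\mathrm{P}=\mathrm{NP}$, Corollary~\ref{cor:monotone} cannot be obtained by optimizing each pattern in polynomial time.

\subsection{The Bell number bound}\label{sec:bell}

Let $\mathcal{B}_k$ be the number of partitions of $S$.
Crampton \etal~\cite{CGKW} remark that their algorithm runs in time $O^*(\mathcal{B}_k)$, which is smaller than the bound in their theorem, and they exhibit Pareto fronts with $\mathcal{B}_k$ members.
Our list $L$ is in general too long for this sharper bound.
However, that bound does not need matching theory either: following Cohen \etal~\cite{CCGGJ}, we can take the users in a fixed order and share partial results between patterns.

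\begin{prop}\label{prop:bell}
Under the hypotheses of Theorem~\ref{thm:main}, \BOWSPPF is solvable in time $O^*(\mathcal{B}_k)$.
\end{prop}

\begin{proof}
Every partition $Q$ of a subset of $S$ arises from a partition of $S$ by deleting at most one block.
So there are at most $(k+1)\mathcal{B}_k$ such $Q$, and we can generate them and store them in a sorted table.
Write $U=\set{u_1,\dots,u_n}$, and let $F_i(Q)$ be the least value of $\sum_{T\in Q}\omega(T,\pi(T))$ over injections $\pi:Q\to\set{u_1,\dots,u_i}$, or $\infty$ if there is none.
Then $F_i(\emptyset)=0$.
For $Q\ne\emptyset$ we have $F_0(Q)=\infty$ and, since $u_i$ performs either no block or one block,
\[
 F_i(Q)=\min\Bigl\{F_{i-1}(Q),\ \min_{T\in Q}\bigl(F_{i-1}(Q\setminus\set{T})+\omega(T,u_i)\bigr)\Bigr\}
 \qquad (1\le i\le n).
\]
Each value takes at most $k+1$ binary searches in the table.
We thus obtain all values, with an injection attaining each finite one, in time $O^*(\mathcal{B}_k)$.
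For $i=n$ this includes a plan of least authorization weight for every pattern with at most $n$ blocks.
As $\omega_C$ depends only on the pattern, sorting and scanning these plans as in the proof of Theorem~\ref{thm:main} yields a Pareto front.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

The $O^*(2^{k\log_2 k})$ bound for \BOWSP with UI constraints follows from a single reassignment and a count of ordered partitions.
It does not depend on the polynomial-time solvability of weighted matching, or on the authorization weight being a sum.
The gain is in simplicity and generality, not in speed: for additive weights, matching remains the sensible way to treat a pattern inside a practical solver.

The recursion in Lemma~\ref{lem:list} is free to choose the block $T$ at every level.
It would be interesting to learn whether a good choice, combined with the pruning used in the branch-and-bound algorithm of~\cite{CGKW}, makes non-additive objectives manageable for workflows of realistic size.

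\begin{thebibliography}{99}

\bibitem{AbSo98}
A.~Abdulkadiro\u{g}lu and T.~S\"onmez.
Random serial dictatorship and the core from random endowments in house allocation problems.
\emph{Econometrica}, 66(3):689--701, 1998.

\bibitem{ACMM}
D.~J. Abraham, K.~Cechl\'arov\'a, D.~F. Manlove, and K.~Mehlhorn.
Pareto optimality in house allocation problems.
In \emph{Proc.\ ISAAC 2004}, pages 3--15.

\bibitem{AKM}
A.~Asinowski, B.~Keszegh, and T.~Miltzow.
Counting houses of Pareto optimal matchings in the house allocation problem.
arXiv:1401.5354.

\bibitem{CaRa}
I.~Caragiannis and N.~Rathi.
Optimizing over serial dictatorships.
arXiv:2202.08097.

\bibitem{CCGGJ}
D.~Cohen, J.~Crampton, A.~Gagarin, G.~Gutin, and M.~Jones.
Iterative plan construction for the workflow satisfiability problem.
\emph{J. Artif. Intell. Res.}, 51:555--577, 2014. arXiv:1306.3649.

\bibitem{CGK15}
J.~Crampton, G.~Gutin, and D.~Karapetyan.
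Valued workflow satisfiability problem.
In \emph{Proc.\ SACMAT 2015}, pages 3--13. arXiv:1501.07814.

\bibitem{CGKW}
J.~Crampton, G.~Gutin, D.~Karapetyan, and R.~Watrigant.
The bi-objective workflow satisfiability problem and workflow resiliency.
\emph{J. Comput. Secur.}, 25(1):83--115, 2017. arXiv:1512.07019.

\bibitem{Er88}
M.~C. Er.
A fast algorithm for generating set partitions.
\emph{Comput. J.}, 31(3):283--284, 1988.

\bibitem{GaJo79}
M.~R. Garey and D.~S. Johnson.
\emph{Computers and Intractability: A Guide to the Theory of NP-Completeness}.
W.~H. Freeman, 1979.

\bibitem{GuWa16}
G.~Gutin and M.~Wahlstr\"om.
Tight lower bounds for the workflow satisfiability problem based on the strong exponential time hypothesis.
\emph{Inform. Process. Lett.}, 116(3):223--226, 2016. arXiv:1508.06829.

\bibitem{KPGG}
D.~Karapetyan, A.~J. Parkes, G.~Gutin, and A.~Gagarin.
Pattern-based approach to the workflow satisfiability problem with user-independent constraints.
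\emph{J. Artif. Intell. Res.}, 66:85--122, 2019. arXiv:1604.05636.
Preliminary version in \emph{Proc.\ FAW 2015}.

\bibitem{Ku55}
H.~W. Kuhn.
The Hungarian method for the assignment problem.
\emph{Naval Res. Logist. Quart.}, 2:83--97, 1955.

\bibitem{WaLi10}
Q.~Wang and N.~Li.
Satisfiability and resiliency in workflow authorization systems.
\emph{ACM Trans. Inf. Syst. Secur.}, 13(4), Article 40, 2010.

\end{thebibliography}

\end{document}
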